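# Regeneration of Finitely Dependent Time Series: A Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a stationary $k$-dependent series with countably many values can be built from i.i.d. pieces. Let $p_*$ be the supremum of the conditional probability of $k$ consecutive values, given finite strings of values on both sides. We prove that if $p_*>1/2$, or if the supremum is attained, the series is a concatenation of i.i.d. words whose lengths have exponential tails. It is then a function of a geometrically ergodic Markov chain and a finitary factor of i.i.d. noise with an exponential tail on the coding radius. If bounded, it is also $L^q$-$m$-approximable at a geometric rate. The result covers every stationary binary 1-dependent series, 1-dependent 4-coloring and 2-dependent 3-coloring of the integers. This disproves the conjecture that no such coloring has a finitary coding with finite mean radius. The constant $1/2$ cannot be lowered: there are three-valued 1-dependent series, with $p_*$ arbitrarily close to $1/2$, for which every finitary coding has infinite mean radius.

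## 1 Introduction

Inference for time series usually proceeds by relating the data to independent variables. Dai, Wu and Politis (2026) study conformal prediction intervals under two alternative conditions of this kind. In the first, the series is a geometrically ergodic Markov process. In the second, it is $L^q$-$m$-approximable in the sense of Hörmann and Kokoszka (2010): it is a causal function of i.i.d. noise and is close to its $m$-dependent truncations. Both papers observe that approximability and mixing are not directly comparable, because approximability presupposes a data-generating mechanism.

This raises a basic question. Does a finitely dependent series itself have such a mechanism? The answer is not automatic. Burton, Goulet and Meester (1993) found a 1-dependent series that is not a function of any finite window of i.i.d. noise. Holroyd and Liggett (2016) gave natural examples, namely a 1-dependent proper 4-coloring and a 2-dependent proper 3-coloring of $\mathbb Z$.

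Windows of random length do suffice; see Smorodinsky (1992), Holroyd (2017) and Spinka (2020). However, the general bound on their radius $R$ is weak. For 1-dependent series, Spinka obtains $\mathbb P(R>r)\le 8/r$, which is not summable. Holroyd, Hutchcroft and Levy (2020) constructed $k$-dependent $q$-colorings with exponential tails for $(k,q)=(1,5),(2,4),(3,3)$. For $(1,4)$ and $(2,3)$, the conjecture has been that no such coloring has a coding with $\mathbb ER<\infty$. Spinka (2020, Section 1.2) records this conjecture, attributing it to Holroyd (2017) and Holroyd, Hutchcroft and Levy (2020). On its strength, he expects that a finite mean radius is unattainable for general finitely dependent series.

We show that the conjecture is false, and that the general expectation is nevertheless correct.

### 1.1 Our contributions

1. For stationary $k$-dependent series on a countable alphabet, we prove that one conditional probability above $1/2$, for a gap of length $k$, forces exact regeneration with exponential tails (Theorem 1). No Markov property is assumed.
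2. For these series we deduce a Markov representation, a finitary coding and a causal representation, each with a geometric rate (Proposition 1).
3. We show that *every* stationary 1-dependent 4-coloring and 2-dependent 3-coloring has these properties, as does every stationary binary 1-dependent series (Corollary 1).
4. We construct three-valued 1-dependent series, with $p_*$ arbitrarily close to $1/2$, whose finitary codings all satisfy $\mathbb P(R>r)\gtrsim 1/(r\log\log r)$ (Theorem 2). Thus Spinka's bound is optimal up to a factor of order $\log\log r$.

Section 2 describes the method, Section 3 states the results, and Section 4 gives numerical examples. Proofs are in the Appendix.

### 1.2 Notations

Words are finite strings over a countable alphabet $A$. We write $|w|$ for the length of $w$, $uv$ for concatenation, and $d$ for Hamming distance. For a stationary series $\{Y_t\}_{t\in\mathbb Z}$, put $P(w)=\mathbb P(Y_1\cdots Y_{|w|}=w)$, with $P(\emptyset)=1$. The letter $C$ denotes positive constants that may change from line to line.

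## 2 The Regeneration Method

### 2.1 Representations by independent variables

We call $Y$ *exponentially regenerative* if it has the law of the stationary concatenation of i.i.d. nonempty words, whose length distribution is aperiodic and has an exponential tail. The boundaries between words need not be observable.

A *finitary coding* is a representation in law $Y_t=g((\varepsilon_{t+i})_{i\in\mathbb Z})$, where the $\varepsilon_i$ are i.i.d. in an arbitrary space, together with an almost surely finite *radius* $R$. For every $r$ and $\sigma\in A$, the event $\{R\le r,\ Y_0=\sigma\}$ must be determined by $\varepsilon_{-r},\dots,\varepsilon_r$.

A *causal representation* has the form $Y_t=g(\varepsilon_t,\varepsilon_{t-1},\dots)$. Let $Y_0^{(m)}$ be obtained by replacing $\varepsilon_{-m},\varepsilon_{-m-1},\dots$ with independent copies. A real series is *$L^q$-$m$-approximable* if some causal representation satisfies $\sum_m\|Y_0-Y_0^{(m)}\|_q<\infty$.

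### 2.2 Filling a gap

Our standing assumption is the following.

- **A1** $\{Y_t\}$ is strictly stationary, takes values in a countable set $A$, and is $k$-dependent for some $k\ge1$. That is, $(Y_t)_{t\le0}$ and $(Y_t)_{t>k}$ are independent.

A *gap*, written $*$, is a stretch of $k$ unspecified letters. Under A1, $\sum_{c\in A^k}P(ucv)=P(u)P(v)$. Define
$$
p_*=\sup\Big\{\frac{P(ucv)}{P(u)P(v)}:\ c\in A^k,\ P(u)P(v)>0\Big\}.
$$

A gap decouples the series exactly, whereas a gap filled with $c$ need not. We therefore write the indicator $\xi$ of that filling as $\kappa+(\xi-\kappa)$ for a small constant $\kappa$. The constant term behaves like an unfilled gap and will be a regeneration. This resembles the splitting of Markov chains by Athreya and Ney (1978) and Nummelin (1978). Without the Markov property, the difficulty is to keep the remainders $\xi-\kappa$ of nonnegative weight when many gaps are split at once.

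We use a context that nearly attains $p_*$. The idea of an extremal context is borrowed from Bertrand's (1988) proof that subshifts with specification have synchronizing words.

Let $\eta\ge0$ be a tolerance, to be fixed by Lemma 1, and put $\delta=10^{-5}p_*^4\eta$. For a filling $c$, define the *deficit*
$$
D(u,v)=p_*-\frac{P(ucv)}{P(u)P(v)}\ \ge0 .
$$
Choose $x,c,y$ with $D(x,y)\le\delta$. Give $g\in A^k$ the probability $P(ygx)/(P(y)P(x))$. By A1, both $D(x,ygx)$ and $D(ygx,y)$ then have mean $D(x,y)$. Hence there is a word $z$ with $P(z)>0$ and
$$
D(x,z)+D(z,y)\le2\delta. \tag{1}
$$

### 2.3 Selecting the gaps

Put $W=xczcy$ and $\ell=|W|+k$. Let $J_t$ be i.i.d. fair bits independent of $Y$. A time $t$ is a *marker* if both of the following hold:

- $Y$ reads $W$, with the second displayed $c$ ending at time $t$;
- $J_{t-\ell+1}\cdots J_t=0\cdots01$.

Markers are at least $\ell$ apart, so their copies of $W$ are separated by at least $k$ sites.

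A *cell* is a word $u=yvx$ with $|v|\ge k$. It is *good* if $P(u)>0$ and $D(z,u)+D(u,z)\le\eta$, and *bad* otherwise. Any two markers $t<t'$ enclose a cell, which runs from the $y$ of $t$ through the $x$ of $t'$. The following procedure keeps a set of markers whose consecutive cells are all good.

> **Algorithm 1 (Stack selection).** Read the markers in increasing order.
>
> 1. If the stack is empty, or the cell between its top marker and the new marker is good, push the new marker.
> 2. Otherwise remove the top marker and discard the new one. Call these two markers a *cancelled pair*.
>
> **Output:** the markers remaining on the stack.

Cancelled pairs have distinct endpoints, enclose bad cells, and are nested or disjoint.

## 3 Existence and Limits of Regeneration

The positive results need one further assumption.

- **A2** Either $p_*>1/2$, or the supremum defining $p_*$ is attained.

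The key lemma shows that many nearly extremal gaps can be split simultaneously.

**Lemma 1.** *For every $p\in(1/2,1]$ there are $\kappa\in(0,p/2)$ and $\eta>0$ with the following property. Let $\xi_1,\dots,\xi_m$ be a 1-dependent $\{0,1\}$-valued sequence such that, for all $j$,*
$$
\mathbb P(\xi_j=1\mid \xi_i,\ i\ne j)\le p,\qquad \mathbb E\xi_j\ge p-\eta .
$$
*Let $\kappa_j\in[0,\kappa]$, $Z_0=1$ and $Z_j=\mathbb E\prod_{i\le j}(\xi_i-\kappa_i)$. Then every $Z_j$ is positive, and*
$$
\big|Z_j/Z_{j-1}-(p-\kappa_j)\big|\le\kappa/4 .
$$
*For $p\in(0,1/2]$, the same conclusion holds with $\kappa=p/4$ and $\eta=0$.*

**Theorem 1 (Regeneration).** *Under A1 and A2, $Y$ is exponentially regenerative.*

**Proposition 1 (Three representations).** *Under A1 and A2, the following hold.*

*(i) $Y$ is a function of a stationary, geometrically ergodic Markov chain with countable state space.*

*(ii) $Y$ has a finitary coding with $\mathbb P(R>r)\le Ce^{-r/C}$.*

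*(iii) $Y$ has a causal representation with $\mathbb P(Y_0\ne Y_0^{(m)})\le Ce^{-m/C}$. If $Y$ is real and $\mathbb E|Y_0|^{q'}<\infty$ for some $q'>q\ge1$, it is $L^q$-$m$-approximable at a geometric rate.*

A *$q$-coloring* is a series with values in $\{1,\dots,q\}$ such that $Y_t\ne Y_{t+1}$ almost surely.

**Corollary 1.** *The conclusions of Theorem 1 and Proposition 1 hold for every stationary binary 1-dependent series, every stationary 1-dependent 4-coloring, and every stationary 2-dependent 3-coloring.*

**Remark 1.** For any stationary real 1-dependent series and any fixed interval, the sequence of coverage indicators is binary and 1-dependent. It is therefore $L^q$-$m$-approximable at a geometric rate, whatever mechanism produced the series.

Next we show that neither the constant $1/2$ nor the restriction to two letters in Corollary 1 can be relaxed.

**Theorem 2 (Failure below one half).** *Let $1/3\le p<p'<1/2$. There are a stationary 1-dependent series on three letters with $p\le p_*\le p'$, and a constant $C$, such that every finitary coding of the series satisfies*
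$$
\mathbb P(R>r)\ge\frac1{C\,r\log\log r},\qquad r\ge3 .
$$
*In particular $\mathbb ER=\infty$, and the series is not exponentially regenerative.*

**Remark 2 (Scope).** We do not settle the case where $p_*=1/2$ is not attained. Theorem 2 rules out exponential regeneration and finitary codings of finite mean radius, but it does not rule out $L^q$-$m$-approximability. We leave open whether every finite-valued finitely dependent series is approximable. Our results concern the dependence conditions of Dai, Wu and Politis (2026), and do not supply their smoothness conditions.

## 4 Numerical Examples

A strict inequality $p_*>1/2$ can be verified from one finite-dimensional distribution. The Holroyd–Liggett colorings give probability zero to improper words. For a proper word $w$ of length $n$, they satisfy $P(w)=a_n\sum_iP(\hat w_i)$, where $\hat w_i$ omits the $i$th letter. Here $a_n=1/(2n+2)$ for four colors and $a_n=1/(n+2)$ for three. The recursion gives these exact values.

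| Series | Context $u*v$ | $P(u)P(v)$ | Filling $c$ | $P(ucv)$ | Ratio |
|---|---|---|---|---|---|
| 4 colors, $k=1$ | $31*2$ | $1/48$ | $4$ | $1/80$ | $3/5$ |
| | | | $3$ | $1/120$ | $2/5$ |
| 3 colors, $k=2$ | $21*1$ | $1/18$ | $32$ | $2/63$ | $4/7$ |
| | | | $23$ | $1/42$ | $3/7$ |

Thus words of length four and five already certify exponential regeneration for these two series.

## A Proofs in Section 3

### A.1 Proof of Theorem 1

Write $p=p_*$, and take $\kappa,\eta$ from Lemma 1. If $p\le1/2$, then $\eta=\delta=0$ and the supremum is attained by A2. So in both cases the words $x,c,y,z$ of Section 2.2 exist.

We will apply Lemma 1 as follows. Let $w_0,\dots,w_m$ have positive probability, and condition on $Y$ reading $w_0*w_1*\cdots*w_m$. This event has probability $\prod_jP(w_j)$. Let $\xi_j$ indicate that gap $j$ contains $c$. By A1:

- the sequence $\xi$ is 1-dependent;
- the law of $(\xi_i,\dots,\xi_j)$ depends only on $w_{i-1},\dots,w_j$;
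- $\mathbb E\xi_j=p-D(w_{j-1},w_j)$.

Given the contents of all other gaps, $\xi_j=1$ has probability at most $p$. Hence Lemma 1 applies whenever all these deficits are at most $\eta$. In particular, (1) and the pattern $x*z*y$ give
$$
P(W)\ge p^2\omega/4,\qquad\text{where }\omega=P(x)P(z)P(y). \tag{2}
$$

**Step 1. Cancellations are rare.** Let $\mu=2^{-\ell}P(W)$ be the probability that a given time is a marker, and let $h=\lceil\mu n/8\rceil$. Let $G_n$ be the event that both of the following hold:

- there are at least $\mu n/2$ markers in $[\ell,n]$;
- among them there is no family of $h$ nested or disjoint pairs, with distinct endpoints, that all enclose bad cells.

We claim that
$$
\mathbb P(G_n^c)\le Ce^{-n/C}. \tag{3}
$$
The marker indicators are stationary and finitely dependent. Hoeffding's inequality along residue classes therefore handles the first requirement.

For the second, consider cells $u=yvx$ of a fixed length. Let $E$ be an event determined by the letters of $v$ other than its first $k$ and last $k$. Summing over those free letters and using A1 gives
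$$
\sum_{u\in E}P(u)\{D(z,u)+D(u,z)\}=P(y)\,\mathbb P(E)\,P(x)\,\{D(z,y)+D(x,z)\}. \tag{4}
$$
If $\delta=0$, this shows that bad cells have probability zero, and (3) follows. Otherwise, Markov's inequality and (1) give
$$
\sum_{u\in E,\ u\text{ bad}}P(u)\le(2\delta/\eta)\,P(x)P(y)\,\mathbb P(E). \tag{5}
$$

Fix $2h$ times, at least $\ell$ apart, and a pairing of them into nested or disjoint pairs. The probability that $Y$ reads $W$ at all these times, with all paired cells bad, is at most $(2\delta\omega^2/\eta)^h$. We prove this by induction on the number of pairs.

If there are several outermost pairs, the corresponding events are independent, and we multiply their bounds. If there is one, forget the four displayed copies of $c$ in its two markers. The words $x,z,z,y$ outside its cell then contribute the independent factor $P(x)P(z)^2P(y)$. Apply (5) to the cell, taking for $E$ the event imposed by the inner pairs. This completes the induction.

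The bits $J$ contribute a factor $2^{-2\ell h}$, and there are at most $4^h$ pairings. By (2), the second requirement fails with probability at most
$$
\binom n{2h}4^h\Big(\frac{2\delta}\eta\Big)^h\Big(\frac{4\mu}{p^2}\Big)^{2h}\le\Big(\frac{2048\,e^2\,\delta}{\eta p^4}\Big)^h\le2^{-h}.
$$
This proves (3). On $G_n$, cancellations among the markers in $[\ell,n]$ leave at least $\mu n/4$ of them on the stack.

**Step 2. Admissible words.**Let $\mathbf w$ consist of a word $w\in A^n$ beginning with $y$, together with $n$ bits. Define its markers in $[\ell,n]$ as in Section 2.3, reading the letters from $wy$. Run Algorithm 1 on these markers, starting with an additional marker $0$ on the stack. Cells that start at $0$ are defined because $w$ begins with $y$.

Call $\mathbf w$ *admissible* if $0$ is never removed and $n$ is a marker that is pushed. Write its final stack as $0=t_0<t_1<\dots<t_m=n$. Call it *prime* if $m=1$.

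While a marker stays on the stack, the later decisions of the algorithm depend only on letters and bits to its right. Also, no marker lies in $(t_j,t_j+\ell)$, because the bit at $t_j$ is $1$. It follows that the times $t_j$ cut $\mathbf w$ into $m$ primes. Conversely, a concatenation of primes is admissible, and its final stack consists of their endpoints.

Thus the factorizations of $\mathbf w$ into admissible words correspond exactly to the subsets of $\{t_1,\dots,t_{m-1}\}$. Moreover,
$$
w=u_1\,czc\,u_2\,czc\cdots u_m\,czc,
$$
where every $u_j$ is a good cell.

**Step 3. Positive weights.** For such a word, use the indicators $\xi_1,\dots,\xi_{2m}$ of the pattern
$$
u_1*z*u_2*z*\cdots*u_m*z*y .
$$
All its deficits are at most $\eta$. Put $\kappa_j=\kappa$ for even $j$ and $\kappa_j=0$ for odd $j$. With $\Pi=\prod_{j\le m}P(u_j)P(z)$, define
$$
B(\mathbf w)=2^{-n}\kappa\,\Pi\;\mathbb E\prod_{j<2m}(\xi_j-\kappa_j),\qquad
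U(\mathbf w)=2^{-n}\kappa\,\Pi\;\mathbb E\prod_{j<2m}\xi_j .
$$
Lemma 1 gives $B(\mathbf w)>0$, and by definition
$$
U(\mathbf w)=2^{-n}\kappa\,P(w_1\cdots w_{n-k}). \tag{6}
$$

In $U$, write $\xi_j=(\xi_j-\kappa)+\kappa$ for each even $j$, and expand. The expectation factorizes at each index where $\kappa$ is chosen. By Step 2,
$$
U(\mathbf w)=\sum_{\mathbf w=\mathbf w^1\cdots\mathbf w^i}B(\mathbf w^1)\cdots B(\mathbf w^i), \tag{7}
$$
where the sum runs over all factorizations into admissible words.

Finally, $P(wy)=\Pi\,P(y)\,\mathbb E\prod_{j\le2m}\xi_j$. Applying Lemma 1 to this expectation and to the one in $B$ gives
$$
B(\mathbf w)\le C\vartheta^m\,2^{-n}P(wy),\qquad
\vartheta=\frac{(p+\kappa/4)(p-3\kappa/4)}{(p-\kappa/4)^2}<1. \tag{8}
$$

**Step 4. The weights form a probability distribution.** Let $B_n$ and $U_n$ be the sums of $B$ and $U$ over admissible words of length $n$. Summing (8) and using Step 1 gives
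$$
B_n\le C\{\vartheta^{\mu n/4}+\mathbb P(G_n^c)\}\le Ce^{-n/C}. \tag{9}
$$

Put $F(\zeta)=\sum_nB_n\zeta^n$. By (7), $\sum_nU_n\zeta^n=\sum_{i\ge1}F(\zeta)^i$. By (6), $U_n\le\kappa$. Hence $F(\zeta)<1$ for $0<\zeta<1$, and so $F(1)\le1$.

For the reverse inequality, run Algorithm 1 from an empty stack on all markers in $[\ell,\infty)$. By (3) and the Borel–Cantelli lemma, the height of the stack tends to infinity almost surely. Some marker $t$ is therefore pushed and never removed. Then $(Y,J)$ restricted to $(t,t+n]$ is admissible for infinitely many $n$.

By stationarity and Borel–Cantelli again, the probabilities that $(Y,J)$ is admissible on $(0,n]$ cannot be summable. By (6), $U_n$ is at least $\kappa$ times that probability. Hence $\sum_nU_n=\infty$, which forces $F(1)=1$.

It remains to check aperiodicity. For any $n\ge\ell$, identity (4) with trivial $E$ supplies a good cell $u$ with $|uczc|=n$. Together with the bits $0\cdots01$, the word $uczc$ is prime. Thus $B_n>0$ for all $n\ge\ell$.

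**Step 5. Identification of the law.** Concatenate i.i.d. words with law $B$ and forget the bits. Call the result $\tilde Y_1,\tilde Y_2,\dots$, and let $\tilde P$ give the word probabilities of its stationary version. By (6) and (7), for every $E\subset A^{n-k}$,
$$
\mathbb P(\tilde Y_1\cdots\tilde Y_{n-k}\in E,\ \text{a word ends at }n)\le\kappa\,\mathbb P(Y_1\cdots Y_{n-k}\in E). \tag{10}
$$
By the renewal theorem, the probability that a word ends at $n$ has a positive limit.

Suppose that $\tilde P(a)\ne P(a)$ for some word $a$. Let $E$ be the set of strings in which the frequency of $a$ is closer to $\tilde P(a)$ than to $P(a)$. By the laws of large numbers for the two series, the left side of (10) has a positive limit, while the right side tends to zero. This contradiction gives $\tilde P=P$. Together with Step 4, it proves the theorem. ∎

### A.2 Proofs of Proposition 1 and Corollary 1

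We use only exponential regeneration to prove the proposition.

(i) Let the state at time $t$ be the current regeneration word together with the position in it. This is an irreducible, aperiodic, countable Markov chain. The return time to a state is a sum of a geometric number of word lengths, so it has an exponential tail. Such a chain is geometrically ergodic (Meyn and Tweedie, 2009, Chapter 15).

(ii) Theorem 1 of Angel and Spinka (2021) states that a stationary, irreducible, aperiodic countable chain whose return times have exponential tails has a finitary coding whose radius has an exponential tail. Apply it to the chain in (i).

(iii) Let the $\varepsilon_t$ be i.i.d. regeneration words. Starting at time $s$, write down $\varepsilon_s$, then $\varepsilon_{s+|\varepsilon_s|}$, and so on. Call the result $Y^{[s]}$. Its value at time $t$ depends only on $\varepsilon_s,\dots,\varepsilon_t$.

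The constructions started at $s$ and $s-1$ use different words until they first share a starting time. Until then they move as independent renewal processes, and afterwards they coincide. For aperiodic increments with an exponential moment, this coupling time has an exponential moment (Lindvall, 1992, Chapter II). Hence
$$
\mathbb P\big(Y^{[-m]}_0\ne Y_0^{[-m-1]}\big)\le Ce^{-m/C}.
$$

As $s\to-\infty$, each $Y^{[s]}_t$ is therefore eventually constant. The limit is causal and shift-equivariant, and it has the stationary law by the renewal theorem. Both $Y_0$ and $Y_0^{(m)}$ equal $Y_0^{[-m+1]}$ except with probability $Ce^{-m/C}$. Hölder's inequality gives the $L^q$ bound. ∎

For the corollary, suppose that some context $u*v$ of positive probability has at most two possible fillings. Then $p_*\ge1/2$, and if equality holds, the supremum is attained. So A2 holds.

For a binary 1-dependent series, every context has at most two fillings. For a 1-dependent 4-coloring, use $\sigma*\tau$ with two distinct colors of positive probability. For a 2-dependent 3-coloring, use $\sigma*\sigma$. ∎

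### A.3 Proof of Theorem 2

We lower the probabilities of a sparse random set of long words. A coding that usually inspects only short windows will be unable to single those words out.

Let $\pi=(p,(1-p)/2,(1-p)/2)$ on $A=\{1,2,3\}$. Fix $\Delta\in(0,1/4]$ so small that
$$
(1+\Delta)p\le p',\qquad \varrho:=\Lambda\frac p{1-p}<1,\qquad\text{where }\Lambda=\frac{1+\Delta}{1-\Delta}.
$$
Put $a=(1-\Delta)\min\pi$. Choose $\gamma>0$ and then an integer $L$ such that
$$
e^\gamma\max\{e^{-1/16},\varrho^{1/16},2p'\}<1,\qquad e^{2\gamma L}>a^{-11}.
$$
For $j\ge j_0$, where $j_0$ is large, put
$$
r_j=2^j,\qquad n_j=2Lr_j,\qquad K_j=\lceil e^{\gamma n_j}\rceil,\qquad \theta_j=1/\log j .
$$

We will choose sets $S_j\subset A^{n_j}$ with $|S_j|\le K_j$, subject to a separation property.

**(S)** If $j_0\le i\le j\le i^2$, a segment of length $n_i/2$ of a word in $S_i$ and one of a word in $S_j$ differ in more than $n_i/8$ places, unless they are the same segment of the same word.

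**Step 1. Separation yields a series.** Give each word of $S_j$ the weight $\theta_j$. We check condition (15) of Lemma 2, which is stated in Section A.4.

Fix $w\in A^{\mathbb Z}$. Consider pairs $(I,s)$, where $s\in S_j$ and $I\ni0$ is an interval of length $n_j$. Call the pair *near* if $d(s,w_I)\le n_j/16$. All other pairs together contribute at most $\sum_{j\ge j_0}n_jK_j\varrho^{n_j/16}$.

Each $I$ contains $[0,n_j/2)$ or $(-n_j/2,0]$. Consider near pairs of the first kind. By (S) and the triangle inequality, there is at most one at each scale. If there is one at scale $i$, any such pair at a scale $j\in(i,i^2]$ has $d(s,w_I)>n_i/16$. The scales in $[i,i^2]$ then contribute at most
$$
\theta_i+i^2\varrho^{n_i/16}\le2/\log i .
$$

Start from the smallest scale with a near pair, and repeat with the smallest such scale beyond $i^2$. The value of $\log i$ at least doubles each time. So near pairs of both kinds contribute at most $8/\log j_0$. Condition (15) follows for large $j_0$.

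Thus any collection satisfying (S), finite or infinite, defines a stationary 1-dependent series. By (16), the conditional probability of a letter, given any finite set of other letters, lies in $[a,p']$. The marginal law is $\pi$, so $p\le p_*\le p'$.

**Step 2. Choice of the words.** Suppose the sets $S_i$, $i<j$, have been chosen. Drop the index $j$ from $r,n,K,\theta$. Let $P^0$ be the law on $A^n$ of the series defined by those earlier sets.

Put $M=\lceil a^{-5r}\rceil$. Take any $L$ tables $f_i:\{1,\dots,M\}^2\to A^{2r}\cup\{\bot\}$, and independent uniform indices $N_0,\dots,N_L$. They define a sub-probability on $A^n$: output the concatenation of the $f_i(N_{i-1},N_i)$, provided none equals $\bot$.

Let $\mathcal Q$ be the class of all these sub-probabilities. By the choice of $L$,
$$
\log|\mathcal Q|\le LM^2\log(9^r+1)=o(K/j^2).
$$
Draw $s^1,\dots,s^K$ independently from $P^0$. By Hoeffding's inequality and a union bound, with probability tending to one,
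$$
\frac1K\sum_{i=1}^K\min\Big\{1,\frac{\hat Q(s^i)}{P^0(s^i)}\Big\}\ \ge\ \sum_w\min\{P^0(w),\hat Q(w)\}-\frac1j\quad\text{for all }\hat Q\in\mathcal Q. \tag{11}
$$

Discard each sample that violates (S) against an earlier word, another sample, or another segment of itself. In any one comparison, expose the letters of the sample from left to right. Each match has conditional probability at most $p'<1/2$. So the probability of at most $n_i/8$ mismatches in $n_i/2$ places is at most $e^{-n_i/16}$.

A given sample is therefore discarded with probability at most
$$
\sum_{\sqrt j\le i\le j}K_in_in_je^{-n_i/16}=o(j^{-2}).
$$
By Markov's inequality, some realization satisfies (11) and discards at most $K/j$ samples. Let $S_j$ consist of the samples retained. These estimates are uniform in the earlier choices, so one $j_0$ serves for all stages.

Let $P$ be the law of the final series. Use the notation of Lemma 2. On $A^n$, we have $P(w)-P^0(w)=\psi(w)\prod_t\pi(w_t)$. Since $\sum_\tau\pi(\tau)|e_\sigma(\tau)|=2\pi(\sigma)$,
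$$
\sum_{w\in A^n}|P(w)-P^0(w)|\le K(2p')^n=o(1/j). \tag{12}
$$
For $s\in S_j$, property (S) gives $\psi(s)\le-\theta\,\Xi(s^-)(1-K\varrho^{n/8})$. Also $P^0(s)\le(1+\Delta)\,\Xi(s^-)\prod_t\pi(s_t)$. Hence
$$
P(s)\le(1-\theta/2)P^0(s),\qquad s\in S_j. \tag{13}
$$

**Step 3. Reduction of a coding to tables.** Take any finitary coding of the final series. Split $(0,n]$ into $L$ blocks of length $2r$. For $0\le i\le L$, let $\zeta_i$ be the noise on $(2ir-r,2ir+r]$.

Let $f_i(\zeta_{i-1},\zeta_i)$ be the output on block $i$ if all coding radii in that block are at most $r$, and $\bot$ otherwise. The resulting sub-probability $Q$ on $A^n$ satisfies
$$
Q\le P,\qquad \sum_wQ(w)\ge1-n\,\mathbb P(R>r).
$$

Following Maurey's empirical method, replace the law of each $\zeta_i$ by the empirical law of $M$ independent copies. This gives a random $\hat Q\in\mathcal Q$ with $\mathbb E\hat Q=Q$.

For $T\subset\{0,\dots,L\}$, let $Q(w\mid\zeta_T)$ be the conditional probability of the output $w$ given $(\zeta_i)_{i\in T}$. Forget the at most $4r|T|$ letters in blocks that involve those variables. The lower bound $a$ on conditional letter probabilities gives $Q(w\mid\zeta_T)\le a^{-4r|T|}P(w)$.

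Expand $\hat Q(w)^2$ according to the set $T$ on which two index sequences agree. This yields
$$
\operatorname{Var}\hat Q(w)\le\sum_{T\ne\emptyset}M^{-|T|}\,\mathbb E\,Q(w\mid\zeta_T)^2\le P(w)^2\{(1+a^r)^{L+1}-1\}.
$$
Therefore
$$
\sum_w\mathbb E|\hat Q(w)-Q(w)|=o(1/j). \tag{14}
$$

**Step 4. Combining the bounds.** Average (11) over $\hat Q$. By $Q\le P$ and (13), the left side is at most $1-\theta/2+1/j$. By (12) and (14), the right side is at least $1-n\mathbb P(R>r)-2/j$. So, for all large $j$ and uniformly over codings,
$$
2Lr_j\,\mathbb P(R>r_j)\ge\frac1{2\log j}-\frac3j\ge\frac1{4\log j}.
$$
Monotonicity in $r$ gives the stated bound, which is not summable. Exponential regeneration would imply an exponential tail by Section A.2, so it is impossible. ∎

### A.4 Technical Lemmas

Both proofs below use an induction on ratios of partition functions, as in the theory of the Lovász local lemma; see Scott and Sokal (2005).

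#### A.4.1 Proof of Lemma 1

If $\eta=0$, every conditional probability equals $p$. The $\xi_j$ are then i.i.d., and the claim is immediate.

Now let $p>1/2$. Then $\sigma:=2p(1-p)<p$, and this is where the threshold enters. Choose $\sigma<\rho<\lambda<p$ and put $\kappa=(p-\lambda)/2$.

Write $X_j=\xi_j-p$ and $d_j=p-\mathbb P(\xi_j=1\mid\xi_i,\ i\ne j)$. Then $d_j\ge0$ and $\mathbb Ed_j\le\eta$. Given the other variables, $X_j$ has mean $-d_j$, and $|X_j|$ has mean $\sigma+(2p-1)d_j$. Since $|X_j|\le1$, any $n\ge1$ consecutive indices satisfy
$$
\Big|\mathbb E\prod X_j\Big|\le\eta,\qquad \mathbb E\prod|X_j|\le\sigma^n+n\eta .
$$

Choose $N$ with $\sigma^N\le\rho^{N+1}/2$, and require $N\eta\le\rho^{N+1}/2$. Dropping every $(N+1)$th factor leaves independent blocks of length $N$. Thus $\beta_{ij}=\mathbb E\prod_{l=i}^jX_l$ satisfies
$$
|\beta_{ij}|\le\min\{\eta,\rho^{\,n-N}\},\qquad n=j-i+1 .
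$$
By dominated convergence, we can take $\eta>0$ so small that
$$
\sum_{n\ge1}\lambda^{-n}\min\{\eta,\rho^{n-N}\}\le\kappa/4 .
$$

Put $a_j=p-\kappa_j$. Expand $Z_j=\mathbb E\prod_{l\le j}(a_l+X_l)$ according to the last index at which the constant is chosen. By 1-dependence,
$$
Z_j=a_jZ_{j-1}+\sum_{i=1}^j\beta_{ij}\,a_{i-1}Z_{i-2},\qquad\text{with }a_0Z_{-1}:=1 .
$$
Suppose that $Z_l/Z_{l-1}\ge\lambda$ for $1\le l<j$. Then
$$
|Z_j/Z_{j-1}-a_j|\le\sum_{i=1}^j|\beta_{ij}|\,\lambda^{-(j-i+1)}\le\kappa/4 .
$$
In particular $Z_j/Z_{j-1}\ge p-5\kappa/4\ge\lambda$, which closes the induction. ∎

#### A.4.2 Perturbations that preserve 1-dependence

Take $\pi,\Delta,\Lambda,\varrho$ as in Section A.3. Put $e_\sigma(\sigma)=1$, and $e_\sigma(\tau)=-\pi(\sigma)/(1-\pi(\sigma))$ for $\tau\ne\sigma$. Then $e_\sigma$ has $\pi$-mean zero.

Let $S$ be a set of nonempty words with weights $\theta_s\ge0$. Write $s^-$ for $s$ without its last letter. Set $\Xi(\emptyset)=1$, and define recursively in $n=|w|$
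$$
\psi(w)=-\sum_{s\in S,\ |s|=n}\theta_s\,\Xi(s^-)\prod_{t=1}^ne_{s_t}(w_t),\qquad
\Xi(w)=\sum_{T\subset\{1,\dots,n\}}\ \prod_{I}\psi(w_I),
$$
where $I$ runs over the maximal intervals of $T$.

**Lemma 2.** *Suppose that, for every $w\in A^{\mathbb Z}$,*
$$
\sum_{\text{intervals }I\ni0}\ \sum_{s\in S,\ |s|=|I|}\theta_s\,\varrho^{\,d(s,w_I)}\le\Delta/3. \tag{15}
$$
*Then $P(w)=\Xi(w)\prod_t\pi(w_t)$ defines a stationary 1-dependent series. For all words $u,v$ and letters $\sigma$,*
$$
1-\Delta\le\frac{\Xi(u\sigma v)}{\Xi(u)\,\Xi(v)}\le1+\Delta. \tag{16}
$$

*Proof.* Averaging the letter $w_t$ under $\pi$ kills every term of $\Xi(w)$ with $t\in T$. Hence $\sum_\sigma P(u\sigma v)=P(u)P(v)$, including when $u$ or $v$ is empty. Once positivity is known, this identity gives consistency, stationarity and 1-dependence.

We prove (16), and with it positivity, by induction on the length of $w=u\sigma v$. Let $t$ be the position of $\sigma$. Separating the interval of $T$ that contains $t$ gives
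$$
\Xi(w)=\Xi(u)\Xi(v)+\sum_{I=[l,m]\ni t}\Xi(w_{<l-1})\,\psi(w_I)\,\Xi(w_{>m+1}).
$$
By the induction hypothesis, changing one letter of a shorter word multiplies $\Xi$ by at most $\Lambda$. Therefore
$$
|\psi(w_I)|\le\Xi(w_I^-)\sum_{s\in S,\ |s|=|I|}\theta_s\,\varrho^{\,d(s,w_I)} .
$$
The induction hypothesis also gives
$$
\Xi(w_I^-)\le\Lambda\,\Xi(w_{[l,t)})\,\Xi(w_{(t,m]}),
$$
$$
\Xi(w_{<l-1})\,\Xi(w_{[l,t)})\le\frac{\Xi(u)}{1-\Delta},\qquad
\Xi(w_{(t,m]})\,\Xi(w_{>m+1})\le\frac{\Xi(v)}{1-\Delta}.
$$
Since $\Lambda/(1-\Delta)^2\le3$, condition (15) yields $|\Xi(w)-\Xi(u)\Xi(v)|\le\Delta\,\Xi(u)\Xi(v)$. This is (16). ∎
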